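# The Exact Minimax Time of Overlapped and Blocking Distributed Training on Lipschitz Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Delay-tolerant methods keep computing while messages are in flight, whereas Local SGD stops and waits. A blocking method can imitate an overlapped one in twice the time, so bounds that hold up to constants cannot say what overlap is worth. We answer this question exactly for convex Lipschitz losses with non-i.i.d. data, in unrestricted dimension and with unrestricted message size. For every communication pattern fixed in advance, the minimax error over all randomized algorithms equals the value of an explicit semidefinite program. For an even number of workers, we solve this program in the limit of long latency, at every ratio of communication time to computation time. This gives one explicit curve for overlapped training and another for blocking training with deterministic round lengths. A single new method, WaveSGD, attains both. Overlap never hides latency completely, but it reduces the overhead from a power of the training time to a logarithm. Evaluating the curves numerically shows that its largest speedup is about 1.59. We also prove that staleness of several rounds is necessary: when latency dominates, a one-round pipeline is slower than waiting.

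## 1 Introduction

When workers are far apart, a model average takes many gradient steps to complete. CoCoD-SGD (Shen et al., 2019) and Overlap-Local-SGD (Wang et al., 2020) therefore continue training during the average and use its result one round late. The paper *Delay-Tolerant Local SGD for Efficient Distributed Training* introduced OLCO₃, which allows a staleness of $s$ rounds of $p$ steps each and so tolerates a latency of $\tau=sp$ steps. This design raises three questions:

1. Can latency be hidden completely?
2. How much faster is the best overlapped method than the best blocking method?
3. At equal latency, is $s>1$ better than $s=1$?

Convergence rates cannot answer them, because these schedules simulate one another up to constant factors. An answer requires the minimax time *with its constant*.

We obtain it for $G$-Lipschitz convex local losses whose average has a minimizer of norm at most $B$. For a target error $\epsilon$, put

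$$A=\frac{G^2B^2}{\epsilon^2},\qquad D=\frac{\tau GB}{2\epsilon},\qquad V=\frac{GB}{\epsilon\tau}.$$

To leading order, $A$ is the optimal time when latency is negligible, and $D$ is the optimal time when computation is negligible. Perfect overlap would take time $\max\{A,D\}$.

Table 1: Minimax time. The new entries assume an even number of workers and take $\tau\to\infty$ at fixed $V$. The last two columns give the leading behavior as $V\to\infty$ and as $V\to0$.

| Schedule | All $V$ | $A\gg D$ | $D\gg A$ |
|---|---|---|---|
| Earlier work | $\Theta(A+D)$ | $\Theta(A)$ | $\Theta(D)$ |
| Blocking | $\tau^2u_{\rm b}(V)$ | $A+\frac32(3A\tau/4)^{2/3}$ | $D$ |
| Fixed staleness $s$ | Theorem 1 | | at least $(1+1/s)D$ |
| Overlap, $s\to\infty$ | $\tau^2u_{\rm o}(V)$ | $A+\frac{\tau^2}{4}\ln(A/\tau^2)$ | $D$ |

Our contributions for this class of losses are as follows.

- We give the exact minimax error for every fixed communication pattern, every number of workers and every finite horizon (Theorem 1).
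- For an even number of workers, we compute the limiting curves $u_{\rm o}$ and $u_{\rm b}$ (Theorems 2 and 4). We also show that bounded staleness is suboptimal when latency dominates (Theorem 3).
- We propose WaveSGD, which attains both curves. It averages one vector per round, apart from a bounded number of resets.

The OLCO₃ analysis concerns smooth non-convex losses, and we claim no exact constants for that class. Our lower bounds hold under any compression scheme, while our upper bounds use uncompressed vectors.

## 2 Backgrounds & Related Works

**Communication Patterns.** There are $K$ workers, and they minimize $f=\frac1K\sum_kf_k$. Following Woodworth et al. (2018), a *pattern* consists of a finite set $\mathcal Q_k$ of queries for each worker and a strict partial order $\prec$ on $\mathcal Q=\bigcup_k\mathcal Q_k$. Each $\mathcal Q_k$ is totally ordered by $\prec$. The point of query $i$ may be any measurable function of shared random coins and the responses to queries $j\prec i$. The output may use all responses; charging for this last exchange would add $\tau$ steps and change none of our limits.

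We study two families in which a query takes one step.

- In the *$(s,p)$ pattern*, steps are grouped into rounds of length $p$. In round $\ell$, a worker knows its own past and all responses from rounds up to $\ell-s-1$. The latency is $\tau=sp$. The pattern $(\tau,1)$ contains every algorithm that respects latency $\tau$.
- In a *blocking pattern*, rounds of deterministic lengths $P_1,\dots,P_N$ are separated by idle periods of $\tau$ steps, after which all responses are shared. The duration is $\sum_\ell P_\ell+(N-1)\tau$. This covers Local SGD with any prescribed sequence of periods.

**Overlapped Methods.** Recent methods include eager updates (Kale et al., 2025), LOSCAR-SGD (Maziane et al., 2026) and LACCO (Kopyshevskiy et al., 2026). The available guarantees are upper bounds for particular algorithms.

**Order-Optimal Rates.** Arjevani & Shamir (2015) proved round lower bounds by dividing a chain between two groups of workers. For our class, communication sliding (Lan et al., 2020) and the upper and lower bounds of Scaman et al. (2018) give the time $\Theta(A+D)$. These are the closest earlier results, and they do not distinguish overlapping from blocking. Tyurin (2026) treats non-convex losses under bandwidth constraints, up to logarithmic factors.

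**Exact Worst-Case Analysis.** Drori & Teboulle (2014) expressed worst-case performance as a semidefinite program. Drori & Taylor (2020) derived optimal single-machine methods from its dual, and Theorem 1 is a distributed counterpart of their approach. Colla & Hendrickx (2023) analyze given decentralized methods in this way. Grimmer & Shen (2026) give an exact theory of SGD step sizes for smooth convex losses. To cover randomized algorithms, we use random rotations as in Woodworth & Srebro (2016).

**Reflections and Waves.** The step $y\mapsto2\bar y-y$ used below is the reflection of Peaceman–Rachford splitting (Lions & Mercier, 1979). Sending reflected variables through a delay is the idea behind wave variables in teleoperation (Anderson & Spong, 1989; Niemeyer & Slotine, 1991).

**Challenges.** An exact method must bring the workers to agreement without wasting any constant fraction of their gradient steps. An exact hard instance must spend a single gradient-norm budget on two tasks: hiding the solution and making the workers disagree. The best division of this budget changes during training.

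## 3 The Proposed Framework: WaveSGD

By rescaling, we take $G=B=1$ in this section and in the proofs. Write $\hat g$ for a stochastic subgradient, and use a bar for the average over workers.

### 3.1 Query Moves and Mixing Moves

**Motivation.** The OLCO₃ analysis follows an auxiliary variable that obeys the SGD recursion. We instead follow an energy that communication leaves unchanged.

Worker $k$ stores a matrix $U_k\in\mathbb R^{(m+1)\times d}$, initially zero. Its rows are indexed by $0,\dots,m$. All workers also track two deterministic vectors $n,w\in\mathbb R^{m+1}$, initially of unit length. Two moves are allowed.

**Query.** Choose $v$ with $\langle v,w-v\rangle=0$ and with weight $a=\langle v,n\rangle>0$. Worker $k$ queries $x_k=U_k^\top v/a$ and sets

$$U_k\leftarrow U_k-v\hat g_k^\top,\qquad w\leftarrow w-v.$$

**Mixing.** Choose orthogonal matrices $O_+,O_-$ and set

$$U_k\leftarrow O_+\bar U+O_-(U_k-\bar U),\qquad n\leftarrow O_+n,\qquad w\leftarrow O_-w.$$

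A mixing move needs only $(O_+-O_-)\bar U$ from the other workers. In particular, it is local when $O_+=O_-$.

**Lemma 1.** *Let a sequence of moves have query weights $a_t$ and total weight $H=\sum_ta_t$. Under Assumptions 1 and 2 of Section 4, the output $\hat x=H^{-1}\sum_ta_t\bar x_t$ satisfies $\mathbb Ef(\hat x)-f_*\le1/H$.*

It remains to solve a geometric problem: collect as much weight as possible in the available time.

### 3.2 The Algorithm

A run consists of finitely many stages. Let $e_0,\dots,e_m$ be the standard basis. Row $0$ is used in every round, and the other rows are buffers used in turn.

**Algorithm 1** One stage of WaveSGD on worker $k$.

1. **Input:** $z\in(0,1)$, round length $p$, number of buffers $m$, and number of sweeps. Set $\phi=\arctan\sqrt{z/(m(1-z))}$ and $\chi=2\phi/p$, and assume $\chi<\pi/2$.
2. **Reset:** wait for pending messages. With $r=\|w\|$, use a mixing move to obtain
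$$n=\big(\sqrt{1-z},\sqrt{z/m},\dots,\sqrt{z/m}\big),\qquad w=\big(0,r/\sqrt m,\dots,r/\sqrt m\big).$$
3. **For** each sweep and each $i=1,\dots,m$, set $\omega=w_i$ and perform one round:
   - For $j=1,\dots,p$, make a query move with
   $$v=\omega\cos^{j-1}(\chi)\sin(\chi)\,\big(e_0\cos j\chi+e_i\sin j\chi\big).$$
   - Apply the local mixing move $\begin{pmatrix}\cos2\phi&\sin2\phi\\ \sin2\phi&-\cos2\phi\end{pmatrix}$ to rows $0$ and $i$.
   - Start an all-reduce of row $i$. When it returns, set $U_{k,i}\leftarrow2\bar U_i-U_{k,i}$ and $w_i\leftarrow-w_i$.

**Pipelining.** With $m=s+1$, a buffer is untouched for $s$ rounds after it is sent, so the method runs in the $(s,p)$ pattern. With $m=1$ and a pause after each round, it is a blocking method. A reset costs at most $\tau$ idle steps. Taking $O_\pm$ to be Householder reflections, it requires only two averaged vectors.

**Lemma 2.** *All moves of Algorithm 1 are allowed. Put $c=\cos^p(2\phi/p)$. A sweep that starts with $\|w\|=r$ collects weight $r\sqrt z\,(1+c)$ and replaces $w$ by $cw$.*

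## 4 Theoretical Results

The lemmas are proved in Appendix A, and Theorems 1–4 in Appendices B–E.

**Assumption 1.** *Each $f_k:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz. Their average has a global minimizer $x_*$ with $\|x_*\|\le B$, and $f_*=f(x_*)$.*

**Assumption 2.** *A query of worker $k$ at $x$ uses a fresh independent sample. It returns $\hat g$ with $\mathbb E\hat g\in\partial f_k(x)$ and $\mathbb E\|\hat g\|^2\le G^2$.*

The minimax error of a pattern is

$$\mathcal E=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb Ef(\hat x)-f_*.$$

All our lower bounds already hold for exact subgradients.

### 4.1 Arbitrary Patterns

Consider vectors $x_*$, $q_k$ for $k\le K$, and $g_i$ for $i\in\mathcal Q$, all of norm at most one. Let $\operatorname{val}$ be the maximum of $\frac1K\sum_k\epsilon_k$ subject to

$$
\begin{aligned}
&\langle g_i-q_k,\,g_j\rangle=0 &&(i\in\mathcal Q_k,\ j\prec i),\\
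&\textstyle\langle\sum_kq_k,\,g_j\rangle=0 &&(j\in\mathcal Q),\\
&\langle g_i,x_*\rangle\le-\epsilon_k,\quad\langle q_k,x_*\rangle\le-\epsilon_k &&(i\in\mathcal Q_k,\ k\le K).
\end{aligned}\tag{1}
$$

This is a semidefinite program in the Gram matrix. The vector $q_k$ represents worker $k$'s subgradient at the output.

**Theorem 1.** *Under Assumptions 1 and 2, every pattern satisfies $\mathcal E=GB\cdot\operatorname{val}$. For every $\delta>0$, error at most $GB(\operatorname{val}+\delta)$ is achieved in all dimensions by a method whose queries and output are fixed linear combinations of the available responses.*

### 4.2 Overlapped Training

Let $T_{s,p}(\epsilon)$ be the least number of steps for which the $(s,p)$ pattern has $\mathcal E\le\epsilon$. Define $u_{\rm o}$ on $(0,\infty)$ through a parameter $z\in(0,1)$:

$$V=\frac{(1-z)^2}{2\sqrt z},\qquad u_{\rm o}=\frac14\left[\frac{1-z}{z}+\ln\frac{(1+z)^4}{16z}\right].\tag{2}$$

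**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $K$ be even. Suppose $\tau=sp$, $s\to\infty$ and $GB/(\epsilon\tau)\to V\in(0,\infty)$. Then*

$$T_{s,p}(\epsilon)/\tau^2\to u_{\rm o}(V).$$

*WaveSGD attains this limit, and no algorithm with latency $\tau$ has a smaller one.*

**Theorem 3.** *Under Assumptions 1 and 2, for even $K$ and all $s,p\ge1$,*

$$T_{s,p}(\epsilon)\ge\Big(1+\frac1s\Big)\frac\tau2\Big(\frac{GB}{\epsilon}-3\Big).$$

### 4.3 Blocking Training

Let $T_{\rm b}(\epsilon,\tau)$ be the least duration of a blocking pattern with $\mathcal E\le\epsilon$. Put $h(\vartheta)=\tan\vartheta-\vartheta$, and define $u_{\rm b}$ through a parameter $\vartheta\in(0,\pi/2)$:

$$V=\frac{\cos\vartheta}{4h(\vartheta)},\qquad u_{\rm b}=\frac1{16h(\vartheta)^2}+\frac18\int_\vartheta^{\pi/2}\frac{\tan\psi}{h(\psi)^2}\,d\psi.\tag{3}$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $K$ be even. Suppose $\tau\to\infty$ and $GB/(\epsilon\tau)\to V\in(0,\infty)$. Then*

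$$T_{\rm b}(\epsilon,\tau)/\tau^2\to u_{\rm b}(V).$$

*WaveSGD with one buffer attains this limit.*

The upper bounds in Theorems 2 and 4 hold for odd $K$ as well.

**Corollary 1.** *For every $V>0$, we have $u_{\rm o}(V)>\max\{V^2,V/2\}$. As $V\to0$, both curves are asymptotic to $V/2$. As $V\to\infty$,*

$$u_{\rm o}(V)=V^2+\tfrac12\ln\tfrac V2+\tfrac34+o(1),\qquad u_{\rm b}(V)=V^2+\big(\tfrac32+o(1)\big)\big(\tfrac34V^2\big)^{2/3}.$$

The corollary is proved in Appendix F. Its first statement shows that perfect overlap is impossible at every ratio.

Together with Theorem 3, it also answers the third question of the introduction. As $V\to0$, every method with staleness $s$ needs asymptotically at least $1+1/s$ times as long as the best blocking method. For $s=1$, the pattern used by CoCoD-SGD, this factor is two. The loss disappears when the pipeline is deep, as OLCO₃ allows.

## 5 Numerical Comparison

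Table 2 evaluates (2) and (3). Its entries are rounded values of the formulas, not training measurements.

Table 2: Limiting minimax time in units of $\tau^2$.

| $V$ | Perfect overlap | Overlap $u_{\rm o}$ | Blocking $u_{\rm b}$ | Speedup |
|---|---|---|---|---|
| 0.242 | 0.121 | 0.201 | 0.292 | 1.45 |
| 0.431 | 0.216 | 0.432 | 0.662 | 1.53 |
| 1.007 | 1.015 | 1.510 | 2.398 | 1.59 |
| 10.10 | 102.1 | 103.6 | 129.7 | 1.25 |

The exact speedup is $u_{\rm b}/u_{\rm o}$, and it tends to one at both ends. Numerically, its maximum is about $1.59$, reached when $\tau$ is close to $GB/\epsilon$.

## 6 Conclusion

For non-i.i.d. Lipschitz convex losses, we determined the minimax error of every fixed communication pattern. For an even number of workers, we also determined the limiting value of overlap at every ratio of communication to computation. Exact curves for smooth losses, for bit-limited links and for adaptively chosen blocking schedules are not covered here.

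## A Basic Lemmas

**Proof of Lemma 1.** Let $y_k$ be the least-norm subgradient of $f_k$ at $\hat x$, and put $q_k=y_k-\bar y$. Then $\bar q=0$ and $\overline{\|q\|^2}\le1$. Convexity gives

$$f_k(\hat x)-f_k(x_*)\le\langle y_k,\hat x-x_{k,t}\rangle+f_k(x_{k,t})-f_k(x_*).$$

Multiply by $a_t$, sum over $t$ and average over $k$. Unbiasedness, the definition of $\hat x$ and $\bar q=0$ yield

$$H\,\mathbb E[f(\hat x)-f_*]\le\mathbb E\sum_t\frac{a_t}{K}\sum_k\langle\hat g_{k,t}-q_k,\,x_{k,t}-x_*\rangle.\tag{4}$$

We bound the right side on each sample path. Define

$$\Xi_k=U_k-nx_*^\top-wq_k^\top,\qquad E=\frac1{2K}\sum_k\|\Xi_k\|_F^2.$$

A mixing move applies $O_+$ to $\bar\Xi$ and $O_-$ to $\Xi_k-\bar\Xi$, so it preserves $E$.

A query move replaces $\Xi_k$ by $\Xi_k^+=\Xi_k-v(\hat g_k-q_k)^\top$. Since $\langle v,w\rangle=\|v\|^2$, we have $\Xi_k^\top v=a(x_k-x_*)-\|v\|^2q_k$. Expanding the square gives

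$$a\langle\hat g_k-q_k,x_k-x_*\rangle=\tfrac12\|\Xi_k\|_F^2-\tfrac12\|\Xi_k^+\|_F^2+\tfrac12\|v\|^2\big(\|\hat g_k\|^2-\|q_k\|^2\big).$$

Each query lowers $\|w\|^2$ by $\|v\|^2$, so $S=\sum_t\|v_t\|^2\le1$. Initially $E=\frac12\big(\|x_*\|^2+\overline{\|q\|^2}\big)$. The right side of (4) is therefore at most

$$\tfrac12+\tfrac12(1-S)\,\mathbb E\overline{\|q\|^2}+\tfrac12S\le1.\qquad\square$$

**Proof of Lemma 2.** Work in the plane of $e_0,e_i$. At the start of the round, the component of $w$ in this plane is $(0,\omega)$, with $\omega=r/\sqrt m$. The component of $n$ has polar angle $\phi$.

By induction, query $j$ projects the component of $w$ onto the direction of angle $\pi/2+j\chi$, leaving length $\omega\cos^j\chi$. Hence $v\perp w-v$. The weight is positive because the angle between $v$ and the component of $n$ is $|j\chi-\phi|\le\phi<\pi/2$.

The local mixing move reflects in the line of angle $\phi$. It fixes $n$ and turns the component of $w$ into $(0,-c\omega)$. The weight of the round is the decrease of $\langle n,w\rangle$, namely $\sqrt{z/m}\,\omega(1+c)$.

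The last step is the mixing move in which $O_+=I$ and $O_-$ changes the sign of row $i$. It produces $(0,c\omega)$. It commutes with the intervening moves, which do not touch row $i$. Summing over the $m$ rounds proves the claim. $\square$

**Lemma 3 (choosing the stages).** *Suppose that, for each fixed parameter value and as $\tau\to\infty$, a sweep starting with $\|w\|=r$*

- *lasts $(\lambda+o(1))\tau$ steps,*
- *collects weight $(\gamma\lambda+o(1))r$, and*
- *multiplies $r$ by $1-(\kappa\lambda+o(1))/\tau$.*

*Let $V(u)$ be continuously differentiable for $u>0$, with $V(0+)=0$. Suppose that parameters can be chosen so that $\gamma(u),\kappa(u)\ge0$ are continuous and*

$$V'(u)=\gamma(u)-\kappa(u)V(u).\tag{5}$$

*Then for every $V_1<V(u_0)$ and all large $\tau$, a bounded number of stages collects weight at least $V_1\tau$ within $u_0\tau^2$ steps.*

*Proof.* A stage of $\lfloor\delta\tau/\lambda\rfloor$ sweeps lasts $(\delta+o(1))\tau^2$ steps, including its reset. It multiplies $r$ by $e^{-\kappa\delta}+o(1)$. Its weight divided by $\tau$ tends to $\int_0^\delta\gamma re^{-\kappa t}dt$. Thus the stages realize, in the limit, any piecewise constant control of the system $\dot r=-\kappa r$, $r(0)=1$, with reward $\int\gamma r\,dt$.

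Use the controls $\gamma(u_0-t)$ and $\kappa(u_0-t)$ until time $u_0-u_1$. By (5),

$$\frac d{dt}\big[r(t)V(u_0-t)\big]=-\gamma r.$$

The reward is $V(u_0)-r(u_0-u_1)V(u_1)$, which exceeds $V_1$ for small $u_1>0$. A sufficiently fine piecewise constant approximation preserves this strict inequality. The unused $u_1\tau^2$ steps absorb the $o(\tau^2)$ errors in duration. $\square$

The next lemma uses Theorem 1, whose proof does not depend on it.

**Lemma 4 (two-group certificates).** *Split the workers into two equal groups, and assign $g_t^1$ and $g_t^2$ to their queries at step $t$. Suppose there are vectors $q,x_*$ such that*

- *$g_t^1-q$ and $g_t^2+q$ are orthogonal to the vectors assigned to the respective preceding queries;*
- *$\langle q,x_*\rangle=0$, and $\langle g_t^b,x_*\rangle\le-1$ for $b=1,2$;*
- *$\|g_t^b\|^2,\|q\|^2\le\Gamma$ and $\|x_*\|^2\le M$.*

*Then $\mathcal E\ge1/(1+\sqrt{\Gamma M})$.*

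*Proof.* Divide $q$ and all $g_t^b$ by $\sqrt\Gamma$, and divide $x_*$ by $\sqrt M$. Put $\epsilon'=1/\sqrt{\Gamma M}$, and let $e$ be a new orthogonal unit vector. Set $q_k=\pm q+\sqrt{\epsilon'}e$ according to the group of $k$, and replace $x_*$ by $x_*-\sqrt{\epsilon'}e$. Dividing every vector by $\sqrt{1+\epsilon'}$ gives a feasible point of (1) with $\epsilon_k=\epsilon'/(1+\epsilon')$. $\square$

## B Proof of Theorem 1

**Upper bound.** Let $\mathcal G$ be the compact convex set of positive semidefinite matrices indexed by $(x_*,q_k,g_i)$ whose diagonal entries are at most one. Take real multipliers $c_{ij},c_j$ and positive weights satisfying $a_k^0+\sum_{i\in\mathcal Q_k}a_i=1$ for each $k$. Define

$$\mathcal L=\frac1K\sum_k\Big[\sum_{i\in\mathcal Q_k}\Big(\sum_{j\prec i}c_{ij}\langle g_i-q_k,g_j\rangle-a_i\langle g_i,x_*\rangle\Big)-a_k^0\langle q_k,x_*\rangle+\sum_jc_j\langle q_k,g_j\rangle\Big].$$

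For a fixed Gram matrix, the infimum over $(a,c)$ is $-\infty$ unless the equalities in (1) hold. If they hold, it is the best objective value for that matrix. Hence $\max_{\mathcal G}\inf_{a,c}\mathcal L=\operatorname{val}$.

The function $\mathcal L$ is bilinear, both domains are convex, and $\mathcal G$ is compact. By Sion's minimax theorem, the maximum and infimum can be exchanged. Choose $(a,c)$ such that $\mathcal L\le\operatorname{val}+\delta$ on $\mathcal G$, and run

$$x_i=\frac1{a_i}\sum_{j\prec i}c_{ij}\hat g_j,\qquad\hat x=\sum_jc_j\hat g_j.$$

Let $q_k$ be the least-norm subgradient of $f_k$ at $\hat x$. For $i\in\mathcal Q_k$, convexity and unbiasedness give

$$\mathbb E[f_k(\hat x)-f_k(x_*)]\le\mathbb E\big[\langle q_k,\hat x-x_i\rangle+\langle\hat g_i,x_i-x_*\rangle\big].$$

The left side is also at most $\mathbb E\langle q_k,\hat x-x_*\rangle$. Combine these inequalities with weights $a_i$ and $a_k^0$, and average over $k$. The resulting bound is $\mathcal L$ evaluated at the expected Gram matrix of $(x_*,q_k,\hat g_i)$. This matrix belongs to $\mathcal G$, so the error is at most $\operatorname{val}+\delta$.

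**Lower bound.** Take an optimal solution of (1), embedded in $\mathbb R^d$. Each $\epsilon_k$ lies in $[-1,1]$. Fix $\delta,\eta>0$, and let $W$ be a uniformly random orthogonal matrix. Write $t(i)$ for the rank of $i$ in its worker's sequence. Let $f_k(x)$ be the maximum of the following pieces:

$$\langle Wg_i,x\rangle-\delta t(i)\quad(i\in\mathcal Q_k),\qquad\langle Wq_k,x\rangle-\delta(|\mathcal Q_k|+1),$$

$$-\epsilon_k,\qquad(1+\eta)(\|x\|-2).$$

The oracle returns a subgradient of a maximizing piece, with a fixed rule for ties. Each $f_k$ is convex and $(1+\eta)$-Lipschitz. It attains its minimum $-\epsilon_k$ at $Wx_*$, so $f_*=-\operatorname{val}$. When $\|x\|>\varrho:=2+2/\eta$, the last piece strictly exceeds all the others.

Consider an *ideal run* in which query $i\in\mathcal Q_k$ is answered after deleting the piece containing $q_k$ and the pieces of all later queries of worker $k$. Let $Z_i=\operatorname{span}\{g_j:j\prec i\}$. By induction and transitivity of $\prec$, the point $x_i$ in this run depends only on the coins and the restriction of $W$ to $Z_i$.

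By (1), the vectors $q_k-g_i$ and $g_l-g_i$, for later queries $l\in\mathcal Q_k$, are orthogonal to $Z_i$. Let $y$ be one of them. Conditional on the coins and $W|_{Z_i}$, the vector $Wy$ is uniform on a sphere of radius at most two, in a space of dimension at least $d-|\mathcal Q|$. Chebyshev's inequality gives

$$\Pr\big(\|x_i\|\le\varrho,\ |\langle Wy,x_i\rangle|\ge\delta\big)\le\frac{4\varrho^2}{\delta^2(d-|\mathcal Q|)}.$$

The same estimate applies to the output with $y=\bar q$, which is orthogonal to every $g_j$. There are finitely many such events, so with probability tending to one as $d\to\infty$, none occurs.

In that case, every deleted piece lies strictly below a retained piece at every query. The real and ideal runs therefore coincide. If $\|\hat x\|\le\varrho$, averaging the pieces containing $q_k$ gives $f(\hat x)\ge-\delta(|\mathcal Q|+2)$. Otherwise $f(\hat x)>0$.

The error is always nonnegative, so some fixed $W$ forces expected error at least $\operatorname{val}-\delta(|\mathcal Q|+2)-o(1)$. Divide the functions by $1+\eta$, let $d\to\infty$, and then let $\delta,\eta\to0$. $\square$

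## C Proof of Theorem 2

Differentiating (2) gives

$$\frac{du_{\rm o}}{dz}=-\frac{(1-z)(1+3z)}{4z^2(1+z)},\qquad\frac{dV}{du_{\rm o}}=\sqrt z\,(1+z).\tag{6}$$

Both $V$ and $u_{\rm o}$ decrease from infinity to zero as $z$ increases. Thus $u_{\rm o}(V)$ is continuous and strictly increasing.

**Upper bound.** Use $m=s+1$. A sweep lasts $mp=(1+o(1))\tau$ steps. Since $\phi^2\sim z/(m(1-z))$,

$$1-c\sim\frac{2\phi^2}{p}\sim\frac{2z}{(1-z)\tau}.$$

Lemma 2 gives the parameters $\lambda=1$, $\gamma=2\sqrt z$ and $\kappa=2z/(1-z)$. Along (2),

$$\gamma-\kappa V=2\sqrt z-\sqrt z(1-z)=\sqrt z(1+z).$$

This is (5). Apply Lemmas 3 and 1 with any $u_0>u_{\rm o}(V)$ to obtain $\limsup T_{s,p}/\tau^2\le u_{\rm o}(V)$.

**Lower bound.** It suffices to treat the pattern $(\tau,1)$. Fix $z_0\in(0,1)$, and let $(V_0,u_0)$ be its point on (2). Consider $T=\lfloor u_0\tau^2\rfloor$ steps, numbered from zero.

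For $0\le\zeta\le u_0$, let $z(\zeta)\in[z_0,1]$ be the parameter at which the expression for $u_{\rm o}$ equals $u_0-\zeta$. Put $z(\zeta)=z_0$ for $\zeta<0$. Define the uniformly continuous functions

$$\rho=(1+z)(1-z)^2,\qquad\alpha=2z\sqrt{1+z},\qquad\xi=(1+z)^{-1/2}.$$

By (6), on $(0,u_0)$,

$$\rho'=-\alpha^2,\qquad\xi\big(\sqrt\rho+\alpha/2\big)=1.\tag{7}$$

Moreover,

$$\int_0^{u_0}\xi^2d\zeta=\int_{z_0}^1\frac{(1-z)(1+3z)}{4z^2(1+z)^2}dz=\frac{(1-z_0)^2}{4z_0(1+z_0)}=\frac{V_0^2}{\rho(0)}.\tag{8}$$

For $-\tau\le j<T$, take orthonormal vectors $e_j,e_j'$. Set $\rho_j=\rho(j/\tau^2)$, $\xi_j=\xi(j/\tau^2)$ and $\alpha_j=\alpha(j/\tau^2)/\tau$. Define

$$q=\frac1{\sqrt2}\sum_j\alpha_j(e_j-e_j'),\qquad x_*=-\frac1{\sqrt2}\sum_j\xi_j(e_j+e_j'),$$

$$g_t^1=\frac1{\sqrt2}\Big[\sum_{j<t}\alpha_je_j-\sum_{j<t-\tau}\alpha_je_j'+\sqrt{\rho_t}\,(e_t+e'_{t-\tau})\Big].$$

Obtain $g_t^2$ by exchanging $e$ and $e'$. This exchange fixes $x_*$ and negates $q$, so it suffices to check Lemma 4 for group 1.

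At step $t$, the preceding vectors are among $g_j^1$ for $j<t$ and $g_j^2$ for $j<t-\tau$. They lie in the span of $\{e_j:j<t\}$ and $\{e_j':j<t-\tau\}$. The vector $g_t^1-q$ vanishes on these coordinates. Also $\langle q,x_*\rangle=0$.

By (7) and uniform continuity, uniformly in $t$,

$$\|g_t^1\|^2\le\sum_{j<t}\alpha_j^2+\rho_t=\rho(0)+o(1),$$

$$-\langle g_t^1,x_*\rangle=\frac12\Big[\sum_{j=t-\tau}^{t-1}\alpha_j\xi_j+\sqrt{\rho_t}(\xi_t+\xi_{t-\tau})\Big]=1+o(1).$$

Similarly $\|q\|^2\le\rho(0)+o(1)$. By (8), $\|x_*\|^2\sim\tau^2V_0^2/\rho(0)$. After multiplying $x_*$ by $1+o(1)$, Lemma 4 gives

$$\mathcal E\ge\frac{1-o(1)}{V_0\tau}.$$

For any $V_0<V$, this eventually exceeds $\epsilon$. Letting $V_0\uparrow V$ completes the proof. $\square$

## D Proof of Theorem 3

Suppose $T$ steps suffice, and put $N=\lceil T/p\rceil$. Take orthonormal vectors $e_j,e_j'$ for $-s\le j<N$, and set

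$$q=\sum_j(e_j-e_j'),\qquad x_*=-\frac1{s+1}\sum_j(e_j+e_j').$$

Assign to every query of group 1 in round $\ell\in\{0,\dots,N-1\}$ the vector

$$g^1=\sum_{j\le\ell}e_j-\sum_{j\le\ell-s-1}e_j'.$$

For group 2, exchange $e$ and $e'$.

Every vector preceding such a group-1 query is supported on the coordinates displayed in $g^1$, and $g^1-q$ vanishes on them. Also $\langle g^1,x_*\rangle=-1$ and $\langle q,x_*\rangle=0$. Lemma 4 applies with $\Gamma=2(N+s)$ and $M=2(N+s)/(s+1)^2$. Hence

$$\frac1\epsilon\le1+\frac{2(N+s)}{s+1}\le3+\frac{2T}{(s+1)p}.$$

Rearranging, with $(s+1)p=(1+1/s)\tau$, proves the theorem. $\square$

## E Proof of Theorem 4

For $\rho=\cos^2\vartheta$, define

$$F(\rho)=\frac18\int_\vartheta^{\pi/2}\frac{\tan\psi}{h(\psi)^2}d\psi,\qquad\text{so that}\qquad F'(\rho)=\frac1{16\rho\,h(\vartheta)^2}.$$

We have $F(0+)=0$ and $F(1-)=\infty$. The function $\rho^2F'(\rho)$ increases from zero to infinity. Thus $V^2/\rho+F(\rho)$ has a unique minimizer, and its first-order condition is the equation for $V$ in (3). Consequently,

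$$u_{\rm b}(V)=\min_{0<\rho<1}\Big\{\frac{V^2}{\rho}+F(\rho)\Big\},\qquad\frac{dV}{du_{\rm b}}=\frac{\rho}{2V}=2h(\vartheta)\cos\vartheta.\tag{9}$$

**Upper bound.** Use $m=1$, $z=\sin^2\vartheta$ and $p=\lceil\beta\tau\rceil$, where $\beta=\vartheta/(2h(\vartheta))$. Then $\phi=\vartheta$, and a sweep lasts $p+\tau$ steps. Lemma 2 gives

$$\lambda=1+\beta,\qquad\gamma=\frac{2\sin\vartheta}{1+\beta},\qquad\kappa=\frac{2\vartheta^2}{\beta(1+\beta)}.$$

Along (3),

$$\gamma-\kappa V=\frac{2\sin\vartheta-\vartheta\cos\vartheta}{1+\beta}=2h(\vartheta)\cos\vartheta.$$

By (9), this is (5). Lemmas 3 and 1 now give $\limsup T_{\rm b}/\tau^2\le u_{\rm b}(V)$.

**Lower bound: one round.** Consider a round of length $P$, and fix $\rho=\cos^2\vartheta\in(0,1)$. Put

$$b=\frac{\tau}{4h(\vartheta)},\qquad\psi_t=\max\Big\{\vartheta-\frac{t-1}{b},\,0\Big\}\quad(t\ge1).$$

Define

$$\xi_t=\sec\psi_t\quad(t\le\lceil P/2\rceil),\qquad\alpha_t=\sqrt\rho\Big(1-\frac{\sec\psi_{t+1}}{\sec\psi_t}\Big)\quad(t\le\lfloor P/2\rfloor).$$

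Extend these sequences by $\xi_{P+1-t}=\xi_t$ and $\alpha_{P+1-t}=-\alpha_t$. If $P$ is odd, the middle $\alpha$ is zero. Then

$$\sum_t\alpha_t\xi_t=0,\qquad\sum_{j<t}\alpha_j\xi_j+\sqrt\rho\,\xi_t\ge1\quad(1\le t\le P).\tag{10}$$

For $t\le\lceil P/2\rceil$, the second sum telescopes and gives equality. At the mirrored index $P+1-t$, for $t\le\lfloor P/2\rfloor$, it has the additional nonnegative term $\alpha_t\xi_t$.

Using $1-y\le-\ln y$ and $(\ln\sec\psi)'=\tan\psi$, we get $\alpha_t\le\sqrt\rho\tan(\psi_t)/b$ in the first half. By monotonicity,

$$\sum_{t\ge1}\tan^2\psi_t\le\tan^2\vartheta+b\int_0^\vartheta\tan^2\psi\,d\psi=\tan^2\vartheta+\frac\tau4.$$

Since $b^2/\rho=\tau^2F'(\rho)$ and $\sec^2=1+\tan^2$, it follows that

$$\sum_t\xi_t^2+\tau^2F'(\rho)\sum_t\alpha_t^2\le P+\tau+4\tan^2\vartheta.\tag{11}$$

Also $\sum_t\alpha_t^2=O(1/\tau)$, uniformly in $P$ and in $\rho$ within a compact subset of $(0,1)$.

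**Lower bound: all rounds.** Suppose blocking patterns of duration at most $u\tau^2$ achieve the required error along a sequence $\tau\to\infty$. Fix $0<\rho_-<\rho_+<1$ with $F(\rho_+)>u+F(\rho_-)+1$.

We construct the rounds backwards, starting from $\rho_N=\rho_-$. In round $\ell$, use the sequences above with $\rho=\rho_\ell$ and $P=P_\ell$, and set

$$\rho_{\ell-1}=\rho_\ell+\sum_t\alpha_{\ell,t}^2.$$

There are $O(\tau)$ rounds, and every increment is $O(1/\tau)$ while $\rho_\ell\le\rho_+$. Summing (11) over the rounds constructed so far therefore gives a Riemann sum for $F$:

$$\frac1{\tau^2}\sum_{\ell,t}\xi_{\ell,t}^2+F(\rho_{\rm current})-F(\rho_-)\le u+o(1).\tag{12}$$

By the choice of $\rho_+$, the construction never crosses $\rho_+$ when $\tau$ is large. It thus defines all the rounds. Put $\Gamma=\rho_0$ and $M=\sum_{\ell,t}\xi_{\ell,t}^2$.

Take orthonormal vectors $e_{\ell,t}$, and set

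$$q=\sum_{\ell,t}\alpha_{\ell,t}e_{\ell,t},\qquad x_*=-\sum_{\ell,t}\xi_{\ell,t}e_{\ell,t}.$$

Let $q_{<\ell}$ be the part of $q$ belonging to rounds before $\ell$. The two groups traverse each round in opposite directions:

$$g^1_{\ell,t}=q_{<\ell}+\sum_{j<t}\alpha_{\ell,j}e_{\ell,j}+\sqrt{\rho_\ell}\,e_{\ell,t},$$

$$g^2_{\ell,t}=-q_{<\ell}+\sum_{j<t}\alpha_{\ell,j}e_{\ell,P_\ell+1-j}+\sqrt{\rho_\ell}\,e_{\ell,P_\ell+1-t}.$$

On every coordinate available from preceding queries, these vectors agree with $q$ and $-q$, respectively. By (10), their inner products with $x_*$ are at most $-1$, and $\langle q,x_*\rangle=0$. Their squared norms, and that of $q$, are at most $\Gamma$.

Lemma 4 now forces $\Gamma M\ge(V^2-o(1))\tau^2$. Substituting this into (12) and using (9) gives

$$u+o(1)\ge\frac{V^2}{\Gamma}+F(\Gamma)-F(\rho_-)\ge u_{\rm b}(V)-F(\rho_-).$$

Letting $\rho_-\to0$ proves $u\ge u_{\rm b}(V)$. $\square$

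## F Proof of Corollary 1

By (6), $du_{\rm o}/dV=1/(\sqrt z(1+z))$. This exceeds $1/2$. It also exceeds $2V=(1-z)^2/\sqrt z$, because $(1-z)^2(1+z)<1$. Integrating from zero proves the strict inequality.

As $V\to0$, both derivatives $du/dV$ tend to $1/2$, by (6) and (9).

As $V\to\infty$, we have $z\sim1/(4V^2)$. Equation (2) gives $u_{\rm o}-V^2=\frac14(3-\ln(16z))+o(1)$, which is the stated expansion.

For blocking, $h(\vartheta)\sim\vartheta^3/3$ gives $V\sim3/(4\vartheta^3)$ and $F(\cos^2\vartheta)\sim9/(32\vartheta^4)$. Therefore

$$u_{\rm b}-V^2=V^2\tan^2\vartheta+F(\cos^2\vartheta)\sim\frac{27}{32\vartheta^4}\sim\frac32\Big(\frac34V^2\Big)^{2/3}.\qquad\square$$
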